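# WEAK AND STRONG CONVERGENCE OF SELF-ADAPTIVE ALGORITHMS FOR LINEAR AND ODD SPLIT NULL POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study whether self-adaptive algorithms for the split null point problem converge in norm without an anchoring or viscosity term. With a constant stepsize, norm convergence is known for odd, and hence for linear, maximal monotone operators. We prove that the usual self-adaptive stepsize destroys this property. For every relaxation parameter in $(0,2)$, there is a problem on $\ell^2$ with bounded linear operators on which the iterates converge weakly but not strongly. Moreover, no continuous function of the norm ratio used in that stepsize gives norm convergence on all linear problems. We then prove a strong convergence principle for variable stepsizes. For odd operators and summable inertial terms, it yields norm convergence of a parallel self-adaptive algorithm. It also covers the self-adaptive CQ algorithm for symmetric sets and, with bounded stepsizes, the split minimization of even convex functions.

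**Keywords.** Odd monotone operator; Self-adaptive stepsize; Split null point problem; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C25.

## 1. Introduction

All Hilbert spaces in this paper are real. The letter $I$ stands for the identity, and the arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $P_C$ and $N_C$ for the metric projection and the normal cone operator of a nonempty closed convex set $C$. The resolvent of a maximal monotone operator $B$ is $J_\lambda^B=(I+\lambda B)^{-1}$.

Let $B_1$ and $B_2$ be maximal monotone operators on $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split null point problem (SNPP) asks for a point of
$$\Gamma=\{x\in B_1^{-1}0:\ Ax\in B_2^{-1}0\}.$$
Byrne, Censor, Gibali and Reich [1] introduced the iteration
$$r_n=(I-J_\lambda^{B_2})Ax_n,\qquad x_{n+1}=J_\lambda^{B_1}(x_n-\gamma_nA^*r_n), \tag{1.1}$$
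with $\gamma_n\equiv\gamma\in(0,2/\|A\|^2)$. They proved that it converges weakly if $\Gamma\ne\emptyset$. Using a theorem of Baillon, Bruck and Reich [2], they also proved that it converges strongly if $B_1$ and $B_2$ are odd. After a translation, this covers every consistent affine problem.

To avoid the norm of $A$, one can use the stepsize introduced by López et al. [3] for the split feasibility problem:
$$\gamma_n=\xi_n\frac{\|r_n\|^2}{\|A^*r_n\|^2}\ \text{ if } r_n\neq0,\qquad \gamma_n=1\ \text{ otherwise}, \tag{1.2}$$
where $\xi_n\in(0,2)$. Suantai and Jailoka [4] combined (1.1)-(1.2) with a fixed point step, and Chen and Wang [5] added inertia and two infinite families of mappings. Both papers obtain strong convergence from a viscosity term. This raises the following question.

*Does the strong convergence theorem of [1] survive the self-adaptive stepsize, at least for linear operators? If not, how can it be recovered without anchoring?*

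The classical examples of weak but not strong convergence, due to Genel and Lindenstrauss [6], Güler [7] and Hundal [8], are nonlinear. See [9] for recent examples involving Cesàro means. Linear examples were found by Paszkiewicz [10] and by Kopecká and Müller [11], but they apply projections in a highly irregular order chosen for the purpose. In (1.1)-(1.2), the two operators simply alternate, and the algorithm chooses its own stepsizes.

We answer the first question in the negative (Theorem 3.1). In our example, $A$ is diagonal and invertible, both resolvents are bidiagonal matrices, and the stepsizes stay bounded. Thus the viscosity term in [4, 5] cannot be dropped even for bounded linear data.

For the second question, we prove a convergence principle for variable stepsizes (Theorem 3.2). The argument of [2] compares an orbit with its time shift, so it needs a fixed mapping. We move two indices along the same orbit at random speeds until they meet. Symmetry has been used in related settings for gradient flows [12] and for products of resolvents of a single operator; see [13, 14]. Two-index estimates go back to Kobayashi [15], and pairs of random walks were used by Cominetti, Soto and Vaisman [16] to bound fixed point residuals.

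Theorem 3.3 applies the principle to an inertial version of (1.1) with odd operators. Section 4 treats the split feasibility problem, the split minimization problem, and a parallel algorithm that includes infinitely many odd strict pseudo-contractions. Section 5 shows that a boundedness assumption in Theorem 3.3 cannot be removed.

## 2. Preliminaries

**Definition 2.1.** An operator $B:H\to2^H$ is *odd* if $B(-x)=-Bx$ for all $x$.

If $B$ is odd and maximal monotone, then its resolvents are odd, so $0\in B0$. For $u\in Bx$ and $u'\in Bx'$, monotonicity applied with the pairs $(0,0)$ and $(-x',-u')$ gives
$$\langle u,x\rangle\ge0,\qquad \langle u,x'\rangle+\langle u',x\rangle\ge-\langle u,x\rangle-\langle u',x'\rangle. \tag{2.1}$$
Our algorithms commute with translations. Hence the results for odd operators also hold if $B_1(p+\cdot)$ and $B_2(Ap+\cdot)$ are odd for some point $p$, which need not be known.

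**Definition 2.2.** An odd maximal monotone operator $B$ has *property (P)* if there is $c>0$ such that
$$\langle u,x'\rangle\ge-c\,(\langle u,x\rangle+\langle u',x'\rangle)\qquad\text{whenever } u\in Bx,\ u'\in Bx'.$$

The subdifferential of an even, proper, lower semicontinuous convex function $g$ has property (P). Indeed, $0$ minimizes $g$, so
$$\langle u,-x'-x\rangle\le g(x')-g(x)\le g(x')-g(0)\le\langle u',x'\rangle.$$

**Lemma 2.1.** *Let $U$ be a linear isometry of $H$, let $G$ be self-adjoint with $\|G\|\le1/2$, and put $M=G(I-U)G$. Then $I-M=J_1^B$ for a bounded linear monotone operator $B$. In particular, $I-M$ is nonexpansive.*

*Proof.* We have $\|M\|\le1/2$ and $\|Mx\|^2\le\frac14\|(I-U)Gx\|^2=\frac12\langle Mx,x\rangle$. Put $B=M(I-M)^{-1}$. If $y=(I-M)x$, then $\langle By,y\rangle=\langle Mx,x\rangle-\|Mx\|^2\ge0$. □

**Lemma 2.2.** [17] *If $S$ is binomial with parameters $n$ and $p$, then $\mathbb P(S\le(p-\delta)n)\le e^{-2\delta^2n}$ for $\delta>0$.*

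**Lemma 2.3.** (Dynkin's formula [18]) *Let $Y$ be a continuous-time Markov chain on a finite set, with generator $\mathcal L$ and a fixed initial state. If $\sigma$ is a stopping time of finite mean, then every function $F$ satisfies*
$$\mathbb EF(Y_\sigma)=F(Y_0)+\mathbb E\int_0^\sigma\mathcal LF(Y_s)\,ds.$$

**Lemma 2.4.** *Let $t_k>0$ and $\sum t_k^2=\infty$. Consider two independent processes that start at integers $n<m$ and jump from $k$ to $k+1$ at rate $1/t_k$. Almost surely, they occupy the same site at some time.*

*Proof.* The difference of their arrival times at $k>m$ is $\sum_{i=n}^{m-1}t_iE_i+S_k$, where
$$S_k=\sum_{i=m}^{k-1}t_i(E_i-E_i')$$
and the $E_i,E_i'$ are independent standard exponential variables.

Suppose that $\inf_kS_k>-\infty$ with positive probability. By the zero-one law and symmetry, $\sup_k|S_k|<\infty$ almost surely, so the laws of the $S_k$ are tight. This is impossible, since their characteristic functions $\prod_{i=m}^{k-1}(1+s^2t_i^2)^{-1}$ tend to $0$ for every $s\ne0$.

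Hence the first process reaches some site before the second. The jumps have length one and are almost surely never simultaneous, so the processes meet. □

## 3. Main Results

We begin with the negative result. The stepsize (1.2) corresponds to $\Phi(t)=t^{-2}$.

**Theorem 3.1.** *Let $\lambda>0$ and $\xi\in(0,2)$, and let $\Phi:(0,\infty)\to(0,\infty)$ be continuous with $\inf\Phi=0$. There exist bounded linear monotone operators $B_1,B_2$ and an invertible bounded diagonal operator $A$ on $\ell^2$, with $\Gamma=\{0\}$, that have the following property.*

*Let $\{\xi_n\}\subset(0,2)$ converge to $\xi$, and let $x_0\ne0$ be any finitely supported vector with nonnegative coordinates. Then iteration (1.1) with*
$$\gamma_n=\xi_n\,\Phi\big(\|A^*r_n\|/\|r_n\|\big) \tag{3.1}$$
*is well defined, $0<\inf\gamma_n\le\sup\gamma_n<\infty$, and*
$$x_n\rightharpoonup0,\qquad \inf_n\|x_n\|>0.$$

The idea is as follows. The vector $x_n$ is a bump that travels along the coordinates. It is stretched where its speed increases and compressed where its speed decreases. The operator $A$ makes the stepsize large during stretching and small during compression. The bump then widens so quickly that averaging cannot remove all of its norm.

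*Proof.* After rescaling $B_1$ and $B_2$, we may assume that $\lambda=1$.

**Step 1.** Construct the operators.

Fix a smooth positive $1$-periodic function $\psi_0$ with $\psi_0'\le1/5$ everywhere and $\psi_0'=1/5$ on $[0,0.95]$. Since $\inf\Phi=0$, there are compact intervals $\mathcal I\subset(0,\infty)$ on which $\min\Phi/\max\Phi$ is arbitrarily small.

Let $a_0:\mathbb R\to\mathcal I$ be continuous and $1$-periodic. Let it equal a maximizer of $\Phi|_{\mathcal I}$ on $[0,0.95]$, and a minimizer on almost the whole length of $[0.95,1]$. Put $h_0=\Phi(a_0)/\max_{\mathcal I}\Phi$. Since $\int_0^{0.95}\psi_0'=0.19$, we can fix $\mathcal I$ and $a_0$ so that $\int_0^1h_0\psi_0'>0.18$.

Put $\bar\gamma=\xi\max_{\mathcal I}\Phi$ and, for $P>0$,
$$\psi(s)=P\psi_0(s/P),\quad a(s)=a_0(s/P),\quad h(s)=h_0(s/P),\quad \chi=\frac{h\psi'}{1/4+h\psi}.$$
As $P\to0$, the mean $\kappa$ of the periodic function $\chi$ tends to $4\int_0^1h_0\psi_0'>0.72$. We can therefore fix $P$ so that
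$$\psi\le\xi/8,\qquad \psi\le\bar\gamma a^2/4,\qquad \kappa>0.7. \tag{3.2}$$

Label the unit vectors of $\ell^2$ as $e_k$, $k\ge k_0$, where $k_0$ is chosen in Step 2. Let $Ue_k=e_{k+1}$, $f(t)=\psi(\log t)$, $d_k=\sqrt{f(k)}$, and
$$A=\operatorname{diag}(a(\log k)),\qquad D=\operatorname{diag}(d_k),\qquad G=\bar\gamma^{-1/2}DA^{-1}.$$
By (3.2) and Lemma 2.1, there are bounded linear monotone operators $B_1,B_2$ such that
$$I-J_1^{B_1}=\tfrac14(I-U),\qquad I-J_1^{B_2}=G(I-U)G.$$
Since $I-U$ is injective, $\Gamma=\{0\}$, and $r_n\neq0$ whenever $x_n\ne0$. With $g_n=\gamma_n/\bar\gamma$, iteration (1.1) becomes
$$x_{n+1}=\big(\tfrac34I+\tfrac14U\big)\big(I-g_nD(I-U)D\big)x_n. \tag{3.3}$$

The ratio $\|A^*r_n\|/\|r_n\|$ lies in $\mathcal I$. Hence $g_n$ is bounded away from zero, $g_n\le\xi_n/\xi$, and $g_nf\le1/4$. Both factors in (3.3) are thus nonexpansive, with nonnegative entries and positive diagonals. It follows that the sequence is well defined and bounded, and that each $x_n$ is nonzero and nonnegative. By homogeneity, we may assume that $\|x_0\|_1=1$.

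**Step 2.** Represent $x_n$ by a Markov chain.

From now on, $\{g_n\}$ is the deterministic sequence produced by the algorithm. Put
$$W_n(k)=1+g_nd_k(d_{k+1}-d_k),\qquad p_n(k)=g_nd_kd_{k+1}/W_n(k).$$
Then $W_n(k)\ge3/4$ and $p_n(k)\in[0,1]$. The first and second derivatives of $f$ and $\sqrt f$ are $O(t^{-1})$ and $O(t^{-2})$, respectively. Therefore, uniformly in $n$,
$$\log W_n(k)=\tfrac12g_nf'(k)+O(k^{-2}),\qquad p_n(k)=g_nf(k)+O(k^{-1}). \tag{3.4}$$
In particular, $|\log W_n(k)|\le C_0/k$, where $C_0$ depends only on $\psi$ and $\xi$. Put $c_0=2(0.005)^2$ and fix $k_0>2C_0/c_0$. The other positive constants $c,C$ below may depend on $x_0$ and $\{\xi_n\}$, but not on $n$.

Let $K_0$ have the law $x_0$, and let $K_{n+1}=K_n+\epsilon_n+\epsilon_n'$. Here, given the past, $\epsilon_n$ and $\epsilon_n'$ are independent Bernoulli variables with means $p_n(K_n)$ and $1/4$. Induction in (3.3) gives
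$$x_n(k)=\mathbb E\big[\Lambda_n1_{\{K_n=k\}}\big],\qquad \Lambda_n=\prod_{j<n}W_j(K_j). \tag{3.5}$$

Let $\Omega_n=\{K_n\ge0.245n\}$. By Lemma 2.2, $\mathbb P(\Omega_n^c)\le e^{-c_0n}$. Let $N$ be the last index at which $\Omega_n$ fails, with $N=0$ if there is none. For $n\geq1$,
$$|\log\Lambda_n|\le C_0(N+1)/k_0+5C_0(1+\log n).$$
The choice of $k_0$ now yields
$$\mathbb E\Lambda_n^2\le Cn^{10C_0},\qquad \|x_n\|_1=\mathbb E\Lambda_n\ge cn^{-5C_0}. \tag{3.6}$$

**Step 3.** Prove that $x_n$ is localized and converges weakly to $0$.

Define $X_0=k_0$ and $X_{n+1}=X_n+\frac14+g_nf(X_n)$, so that $n/4\le X_n\le k_0+n/2$. Put $Z_n=K_n-X_n$. Then $|Z_{n+1}-Z_n|\le2$, and (3.4) gives
$$Z_{n+1}=Z_n+g_n\big(f(K_n)-f(X_n)\big)+\zeta_n+O(1/K_n), \tag{3.7}$$
where the $\zeta_n$ are martingale differences with $|\zeta_n|\le2$.

We have $f'(t)\le1/(5t)$, and $g_n\le1.02$ for large $n$. For such $n$, on $\Omega_n$,
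$$Z_n\,g_n\big(f(K_n)-f(X_n)\big)\le\frac5{6n}Z_n^2,\qquad |Z_n|/K_n\le C.$$
Let $q\ge1$ be an integer. We expand $Z_{n+1}^{2q}$ and take expectations. The exponentially unlikely event $\Omega_n^c$ contributes a bounded term, so
$$\mathbb EZ_{n+1}^{2q}\le\Big(1+\frac{5q}{3n}\Big)\mathbb EZ_n^{2q}+C_q\big(1+\mathbb EZ_n^{2q-2}\big).$$
Since $\sum n^{-5/3}<\infty$, induction on $q$ shows that
$$\mathbb EZ_n^{2q}\le C_q'\,n^{5q/3}. \tag{3.8}$$
Thus $\mathbb P(|Z_n|>n^{0.9})$ decays faster than every power of $n$. By (3.5), (3.6) and the Cauchy-Schwarz inequality,
$$\sum_{|k-X_n|>n^{0.9}}x_n(k)=O(n^{-r})\qquad\text{for every } r>0. \tag{3.9}$$
Every coordinate of the bounded sequence $\{x_n\}$ therefore tends to zero. Hence $x_n\rightharpoonup0$.

**Step 4.** Determine the stepsizes.

The vector $y=Dx_n$ is supported on the first $O(n)$ coordinates, so
$$\|y\|_1\le Cn\|y\|_\infty\le Cn\|(I-U)y\|_1\le Cn^{3/2}\|(I-U)y\|.$$
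We have $r_n=\bar\gamma^{-1/2}G(I-U)y$, and $G$ and $D$ are invertible. Hence (3.6) gives $\|r_n\|\ge cn^{-5C_0-3/2}$.

By (3.9), the part of $r_n$ outside the window $|k-X_n|\le n^{0.9}+1$ has norm $o(\|r_n\|)$. Put $s_n=\log X_n$. Inside the window, $\log k=s_n+o(1)$. By uniform continuity,
$$\|A^*r_n\|/\|r_n\|=a(s_n)+o(1),\qquad g_n=h(s_n)+o(1).$$

Define $w_0=1$ and $w_{n+1}=w_n\exp(g_nf'(X_n))$. Since
$$s_{n+1}-s_n=(1+o(1))\,\frac{1/4+g_n\psi(s_n)}{X_n},$$
we obtain
$$\log\frac{w_{n+1}}{w_n}=\frac{g_n\psi'(s_n)}{X_n}=\big(\chi(s_n)+o(1)\big)(s_{n+1}-s_n).$$
Moreover, $s_{n+1}-s_n\to0$ and $s_n=\log n+O(1)$. Summation gives $\log w_n=(\kappa+o(1))\log n$. By (3.2),
$$w_n\ge cn^{0.7}. \tag{3.10}$$

**Step 5.** Prove that $\inf_n\|x_n\|>0$.

Taylor's formula on $\Omega_n$, together with (3.7) and (3.8), gives
$$Z_{n+1}=\frac{w_{n+1}}{w_n}Z_n+\zeta_n+\eta_n,\qquad \mathbb E|\eta_n|\le C\Big(\frac{\mathbb EZ_n^2}{n^2}+\frac1n\Big)\le Cn^{-1/3}.$$
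Divide by $w_{n+1}$ and sum. The $\zeta_n$ are orthogonal, so (3.10) implies
$$\frac{\mathbb E|Z_n|}{w_n}\le C+C\Big(\sum_{j\ge1}j^{-1.4}\Big)^{1/2}+C\sum_{j\ge1}j^{-1/3-0.7}<\infty. \tag{3.11}$$
In the same way, (3.4) and (3.8) give
$$\mathbb E\Big|\log W_j(K_j)-\tfrac12\log\frac{w_{j+1}}{w_j}\Big|\le C\,\frac{1+\mathbb E|Z_j|}{j^2}\le Cj^{-7/6}.$$
Consequently,
$$\sup_n\mathbb E\big|\log\Lambda_n-\tfrac12\log w_n\big|<\infty. \tag{3.12}$$

By (3.11), (3.12) and Markov's inequality, there is $L$ such that, for each $n$, the event
$$\{|Z_n|\le Lw_n,\ \ \Lambda_n\ge\sqrt{w_n}/L\}$$
has probability at least $1/2$. From (3.5),
$$\frac{\sqrt{w_n}}{2L}\le\sum_{|k-X_n|\le Lw_n}x_n(k)\le(2Lw_n+1)^{1/2}\|x_n\|.$$
Since $\inf w_n>0$, the proof is complete. □

**Remark 3.1.** If $\inf\Phi>0$, rule (3.1) already fails on $\mathbb R$. Take $B_1=0$, $B_2=I/\lambda$ and $A=tI$. Then $x_{n+1}=(1-\xi_n\Phi(t)t^2/2)x_n$, which diverges for large $t$. Thus, for any $\{\xi_n\}$ as in Theorem 3.1, *no* continuous positive $\Phi$ makes (1.1) with (3.1) strongly convergent on all bounded linear problems. Rules with memory, such as those that eventually become constant, are outside this statement.

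We now turn to the positive results.

**Theorem 3.2.** *Suppose that $v_{n+1}=v_n-t_nu_n+p_n$ in a Hilbert space, where $t_n>0$, $\sum t_n^2=\infty$ and $\sum\|p_n\|<\infty$, and that $\{\|v_n\|\}$ converges. Assume that there are $\varepsilon_n\ge0$ with $\sum t_n\varepsilon_n<\infty$ such that*
$$\langle u_i,v_j\rangle+\langle u_j,v_i\rangle\ge-\varepsilon_i-\varepsilon_j \tag{3.13}$$
*for all sufficiently large $i$ and $j$. Then $\{v_n\}$ converges strongly.*

*Proof.* Put $M=\sup\|v_n\|$ and $c_k=\varepsilon_k+M\|p_k\|/t_k$, so that $\sum t_kc_k<\infty$. Fix large integers $n<m$. Run the two processes of Lemma 2.4, and let $K\ge m$ be the site at which they first meet.

For $F(i,j)=\langle v_i,v_j\rangle$, the generator of the pair satisfies
$$\mathcal LF(i,j)=\frac{\langle v_{i+1}-v_i,v_j\rangle}{t_i}+\frac{\langle v_i,v_{j+1}-v_j\rangle}{t_j}\le c_i+c_j.$$
Stop when the processes meet or when the second reaches a site $N>m$. Each process spends an expected time of at most $t_k$ at the site $k$. Apply Lemma 2.3 and let $N\to\infty$. Since $F$ is bounded, we obtain
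$$\inf_{k\ge n}\|v_k\|^2\le\mathbb E\|v_K\|^2\le\langle v_n,v_m\rangle+2\sum_{k\ge n}t_kc_k.$$
Therefore,
$$\|v_n-v_m\|^2\le\|v_n\|^2+\|v_m\|^2-2\inf_{k\ge n}\|v_k\|^2+4\sum_{k\ge n}t_kc_k.$$
The right side tends to zero as $n\to\infty$, uniformly in $m>n$. □

**Remark 3.2.** The condition $\sum t_n^2=\infty$ is sharp among sequences with $\sum t_n=\infty$. In $\mathbb R^2$, let $u_n$ be the rotation of $v_n$ by a right angle, with $p_n=0$ and $\varepsilon_n=0$. If $\sum t_n^2<\infty$ and $v_0\ne0$, the norms converge while $v_n$ circles the origin forever.

**Theorem 3.3.** *Let $B_1$ and $B_2$ be odd and maximal monotone. Given $x_0,x_1\in H_1$, define*
$$\begin{cases}v_n=x_n+\theta_n(x_n-x_{n-1}),\\ r_n=(I-J_{\mu_n}^{B_2})Av_n,\\ x_{n+1}=J_{\lambda_n}^{B_1}(v_n-\gamma_nA^*r_n),\end{cases} \tag{3.14}$$
*where the following conditions hold:*

$(C_1)$ $\sum|\theta_n|\,\|x_n-x_{n-1}\|<\infty$;

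$(C_2)$ $\inf\lambda_n>0$ *and* $0<\inf\mu_n\le\sup\mu_n<\infty$;

$(C_3)$ $\inf\gamma_n>0$, *and* $\gamma_n\|A^*r_n\|^2\le b\|r_n\|^2$ *for some $b<2$.*

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$ in each of the following cases:*

(i) *$B_1=N_C$ and $v_n\in C$ for all large $n$. The latter holds if $\theta_n\equiv0$ or if $C$ is a subspace.*

(ii) *The sequences $\{\gamma_n\}$ and $\{\lambda_n\}$ are bounded, and at least one of $B_1,B_2$ has property (P).*

(iii) *The sequence $\{\gamma_n\}$ is bounded, and $\lambda_n=c\gamma_n\mu_n$ for a constant $c>0$.*

**Remark 3.3.** The inertial rule of [5] ensures that $\theta_n\|x_n-x_{n-1}\|\le\tau_n$, so it satisfies $(C_1)$ whenever $\sum\tau_n<\infty$. Suppose that
$$0<\inf\xi_n\le\sup\xi_n<2. \tag{3.15}$$
Then stepsize (1.2) satisfies $(C_3)$. It is well defined because $\langle A^*r_n,v_n\rangle\ge\|r_n\|^2$. The *capped* stepsize, which is the minimum of (1.2) and an arbitrary positive constant, also satisfies $(C_3)$. Neither rule uses $\|A\|$. By Theorem 3.1, a cap alone does not ensure strong convergence. Case (iii) restores it for all odd operators by tying the first resolvent parameter to the capped stepsize.

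*Proof of Theorem 3.3.* **Step 1.** Establish summability.

Put
$$z_n=Av_n-r_n,\qquad q_n=v_n-\gamma_nA^*r_n-x_{n+1},\qquad p_n=v_{n+1}-x_{n+1}.$$
Then $r_n/\mu_n\in B_2z_n$, $q_n/\lambda_n\in B_1x_{n+1}$ and $\sum\|p_n\|<\infty$. By (2.1), the numbers $\alpha_n=\langle r_n,z_n\rangle$ and $\beta_n=\langle q_n,x_{n+1}\rangle$ are nonnegative. Taking squared norms in $x_{n+1}+q_n=v_n-\gamma_nA^*r_n$ and using $(C_3)$, we get
$$\|x_{n+1}\|^2\le\|v_n\|^2-(2-b)\gamma_n\|r_n\|^2-2\gamma_n\alpha_n-\|q_n\|^2-2\beta_n.$$
Hence $\|v_{n+1}\|\le\|v_n\|+\|p_n\|$, and $\{\|v_n\|\}$ converges. With $\rho_n=\|r_n\|^2+\alpha_n$ and $\sigma_n=\|q_n\|^2+\beta_n$, summation yields
$$\sum\gamma_n\rho_n+\sum\sigma_n<\infty. \tag{3.16}$$

We shall apply Theorem 3.2 with $u_n=(\gamma_nA^*r_n+q_n)/t_n$, where $t_n$ is either $\gamma_n\mu_n$ or $\lambda_n$. Both choices are bounded away from zero. Below, $M$ denotes a constant independent of $i$ and $j$. From (2.1), $(C_2)$ and $Av_j=z_j+r_j$, we have
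$$\frac{\langle A^*r_i,v_j\rangle}{\mu_i}+\frac{\langle A^*r_j,v_i\rangle}{\mu_j}\ge-M(\rho_i+\rho_j). \tag{3.17}$$

**Step 2.** Verify (3.13) in case (i).

Since $N_C$ is odd, $C=-C$. Thus $-v_j\in C$ for large $j$, and $q_i\in N_C(x_{i+1})$ gives $\langle q_i,v_j\rangle\ge-\beta_i$. Take
$$t_n=\gamma_n\mu_n,\qquad \varepsilon_n=M\rho_n+\beta_n/t_n.$$
Then (3.17) implies (3.13), and (3.16) implies $\sum t_n\varepsilon_n<\infty$.

**Step 3.** Verify (3.13) in cases (ii) and (iii).

Now $\gamma_n$, $\lambda_n$ and $\mu_n$ lie in a compact subset of $(0,\infty)$. The numbers $\delta_n=\rho_n+\sigma_n$ are summable, and $\|v_n-x_{n+1}\|^2\le M\delta_n$. Applying (2.1) to $B_1$, we find
$$\frac{\langle q_i,v_j\rangle}{\lambda_i}+\frac{\langle q_j,v_i\rangle}{\lambda_j}\ge-M(\delta_i+\delta_j). \tag{3.18}$$

- If $B_1$ has property (P), then $\langle q_i,v_j\rangle\ge-M(\delta_i+\delta_j)$. Take $t_n=\gamma_n\mu_n$ and use (3.17).
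- If $B_2$ has property (P), then $\langle A^*r_i,v_j\rangle\ge-M(\delta_i+\delta_j)$. Take $t_n=\lambda_n$ and use (3.18).
- In case (iii), take $t_n=\lambda_n$. Then $u_n=A^*r_n/(c\mu_n)+q_n/\lambda_n$, and we use both (3.17) and (3.18).

Each time, (3.13) holds with $\varepsilon_n$ equal to a constant multiple of $\delta_n$.

**Step 4.** Identify the limit.

By Theorem 3.2 and $(C_1)$, the sequences $\{v_n\}$ and $\{x_n\}$ converge strongly to the same point $x^*$. By (3.16), $r_n\to0$ and $q_n\to0$, so $z_n\to Ax^*$. The graphs of $B_1$ and $B_2$ are closed. Hence $(C_2)$ gives $0\in B_1x^*$ and $0\in B_2Ax^*$. □

## 4. Applications

Throughout this section, $\{\xi_n\}$ satisfies (3.15). For symmetric sets, the self-adaptive CQ algorithm of [3] needs neither a cap nor an anchor.

**Theorem 4.1.** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, with $C=-C$ and $Q=-Q$. Let*
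$$r_n=(I-P_Q)Ax_n,\qquad x_{n+1}=P_C(x_n-\gamma_nA^*r_n),$$
*with stepsize (1.2). Then $\{x_n\}$ converges strongly to a point of $C\cap A^{-1}(Q)$.*

*Proof.* Apply Theorem 3.3(i) with $B_1=N_C$, $B_2=N_Q$ and $\theta_n\equiv0$. □

**Theorem 4.2.** *Let $g_1$ and $g_2$ be even, proper, lower semicontinuous and convex. Run (3.14) with $B_i=\partial g_i$ and the capped stepsize. Assume $(C_1)$, $(C_2)$ and $\sup\lambda_n<\infty$. Then $\{x_n\}$ converges strongly to a point $x^*\in\operatorname{Argmin}g_1$ with $Ax^*\in\operatorname{Argmin}g_2$. If $A$ is surjective, the cap can be omitted.*

*Proof.* Apply Theorem 3.3(ii). If $A$ is surjective, then $A^*$ is bounded below, so stepsize (1.2) is bounded. □

Finally, evaluating the resolvents in parallel gives strong convergence for all odd operators, without a cap. We include a common fixed point problem, as in [5]. Recall that $T$ is a $k$-strict pseudo-contraction, with $0\le k<1$, if
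$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$$
for all $x,y$. Equivalently, $\frac{1-k}2(I-T)$ is firmly nonexpansive.

**Theorem 4.3.** *Let $B_1,B_2$ be odd and maximal monotone, and let $\lambda>0$. For $i\geq1$, let $T_i:H_1\to H_1$ be an odd $k_i$-strict pseudo-contraction. Put $G_i=\frac{1-k_i}2(I-T_i)$, and choose $\omega_i>0$ with $\sum\omega_i<\infty$. Define*
$$\begin{cases}v_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(I-J_\lambda^{B_1})v_n+A^*(I-J_\lambda^{B_2})Av_n+\sum_i\omega_iG_iv_n,\\ R_n=\|(I-J_\lambda^{B_1})v_n\|^2+\|(I-J_\lambda^{B_2})Av_n\|^2+\sum_i\omega_i\|G_iv_n\|^2,\\ x_{n+1}=v_n-\xi_nR_n\,y_n/\|y_n\|^2,\end{cases}$$
*with $x_{n+1}=v_n$ if $R_n=0$. Under $(C_1)$, the sequence $\{x_n\}$ converges strongly to a point of $\Gamma$ that is fixed by every $T_i$.*

*Proof.* Let $\mathcal H=H_1\oplus H_2\oplus\bigoplus_iH_1$, where the $i$th additional summand has weight $\omega_i$. Put $\mathcal Ax=(x,Ax,x,x,\dots)$. The product of the mappings $I-J_\lambda^{B_1}$, $I-J_\lambda^{B_2}$, $G_1,G_2,\dots$ is odd and firmly nonexpansive on $\mathcal H$. By Minty's theorem [19], it equals $I-J_1^{\mathcal B}$ for an odd maximal monotone operator $\mathcal B$.

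The algorithm is (3.14) with stepsize (1.2) for the data $(0,\mathcal B,\mathcal A)$. Apply Theorem 3.3(i) with $C=H_1$. □

## 5. An Example

We show that the stepsizes in Theorem 3.3(ii) must be assumed bounded.

**Example 5.1.** *There are an odd maximal monotone operator $B_1$, an even continuous convex function $g$, a bounded linear operator $A$ and an initial point with the following property. For $B_2=\partial g$ and $\lambda=\xi_n=1$, the sequence (1.1)-(1.2) converges weakly but not strongly.* By Theorem 3.3(ii), every capped version converges strongly on the same problem.

We first prescribe a trajectory and then fit $A$ and $g$ to it.

**Step 1.** Construct a family of bumps.

Let $U$ be the right shift on $\ell^2(\mathbb Z)$, and put $T=\frac34I+\frac14U$. For $j\ge j_0$, with $j_0$ large, put
$$w_j=j^4,\qquad N_j=40w_j,\qquad m_{j+1}=m_j+10w_j,\qquad m_{j_0}=0.$$
Let $z_j$ be the normalization of the vector $k\mapsto(w_j-|k-m_j|)_+$. Put $z'_{j+1}=T^{N_j}z_j=\mathbb EU^Sz_j$, where $S$ is binomial with parameters $N_j$ and $1/4$. Then
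$$0\le1-\langle z_{j+1}',z_{j+1}\rangle=\tfrac12\mathbb E\|U^Sz_j-z_{j+1}\|^2\le C\,\frac{\operatorname{Var}S+(w_{j+1}-w_j)^2}{w_j^2}\le Cj^{-2}.$$

The intervals $[m_j-2w_j,m_j+2w_j]$ are disjoint. By Chebyshev's inequality, the part of $z_j'$ outside the $j$th interval has norm $O(j^{-4})$. Also, $z_j$ and $z_j'$ are supported within distance $50w_j$ of $m_j$, so they are orthogonal to $z_i'$ when $|i-j|>20$. Hence
$$|\langle z_j,z_i'\rangle|+|\langle z_j',z_i'\rangle|\le Cj^{-4}\qquad(i\ne j). \tag{5.1}$$

Put $\rho_{j_0}=1$ and $\rho_j=\rho_{j-1}(\langle z_j',z_j\rangle-j^{-2})$. If $j_0$ is large, then $1/2\le\rho_j\le1$ for all $j$.

**Step 2.** Prescribe the trajectory.

Let $H_1=\ell^2(\mathbb Z)\oplus\ell^2$ and $\delta_j=j^{-8}$. Let $J_1^{B_1}$ act as $T$ on the first summand and as
$$c_j\mapsto\operatorname{sign}(c_j)(|c_j|-\delta_j)_+$$
on the second. This mapping is odd and firmly nonexpansive, so it defines $B_1$.

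For $j>j_0$, cycle $j$ starts at $\bar x_j=(\rho_{j-1}z_j',0)$ and has $N_j$ iterations. Each iteration subtracts a vector and then applies $J_1^{B_1}$. The first iteration subtracts
$$d_j=\bar x_j-\bar y_j,\qquad\text{where}\quad \bar y_j=(\rho_jz_j,\,(2N_j-1)\delta_je_j).$$
Each remaining iteration subtracts $(0,\delta_je_j)$. The cycle ends at $\bar x_{j+1}$.

The resulting sequence $\{x_n\}$ is bounded and its supports move to infinity, so $x_n\rightharpoonup0$. However, $\liminf\|\bar x_j\|\ge1/2$.

Put $b_j=\langle d_j,\bar y_j\rangle=\rho_j\rho_{j-1}j^{-2}+O(j^{-8})$. For large $j_0$, (5.1) gives
$$b_j>0,\qquad |\langle d_j,\bar x_i\rangle|\le b_j\quad(i\ne j). \tag{5.2}$$

**Step 3.** Choose $A$ and $g$.

Let $H_2=\ell^2\oplus\ell^2$. For $x=(q,c)\in H_1$, put $Ax=((a_j\langle d_j,x\rangle)_j,\,c)$, and define
$$g(s,c)=\sup_j\max\big\{a_j\|d_j\|^2(|s_j|-a_jb_j),\ \delta_j|c_j|\big\}.$$
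Since $x_n\rightharpoonup0$, for each $i$ only finitely many $n$ satisfy $|\langle d_i,x_n\rangle|>b_i$. We can therefore choose $0<a_i\le2^{-i}$ so that
$$a_i^2\|d_i\|^2\big(|\langle d_i,x_n\rangle|-b_i\big)\le\delta_j^2\quad\text{whenever iteration } n\text{ belongs to cycle } j. \tag{5.3}$$
Then $A$ is bounded, and $g$ is even, convex and Lipschitz. The residual $r_n$ is the unique vector $r$ with $r\in\partial g(Ax_n-r)$.

At the first iteration of cycle $j$, take $r=(a_j\|d_j\|^2e_j,0)$. By (5.2), $g(Ax_n-r)=0$. The affine minorant $a_j\|d_j\|^2(s_j-a_jb_j)$ also vanishes at this point, so $r_n=r$. Stepsize (1.2) then gives $\gamma_nA^*r_n=d_j$.

At the other iterations, take $r=(0,\delta_je_j)$. At $Ax_n-r$ we have $c_j\ge\delta_j$, and the other coordinates of $c$ vanish. By (5.3), the minorant $\delta_jc_j$ equals $g$ there. Thus $r_n=r$, $\gamma_n=1$ and $\gamma_nA^*r_n=(0,\delta_je_j)$.

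Hence the prescribed sequence is exactly the one generated by (1.1)-(1.2). □

**Remark 5.1.** The operator $B_1$ in this example is not a subdifferential. We have not settled whether the cap in Theorem 4.2 can be omitted for arbitrary $A$, or whether bounded stepsizes are needed in Theorem 3.3(iii).
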